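# An Exponential Gap Between Cost-Partitioned Search and Pseudo-Boolean Certificates in Optimal Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an unconditional exponential lower bound for planners that combine A\* or symbolic search with abstraction heuristics, delete relaxation, critical paths, real-valued potential heuristics, operator cost partitioning and integer operator counting. The task is the sliding-tile puzzle with $N$ cells, two exchanged tiles and one expensive action that restores the goal. We assume that state sets and abstractions are stored as decomposable circuits, which covers explicit tables, decision diagrams and merge-and-shrink representations. Establishing optimality then requires data structures of total size $2^{\Omega(N)}$, even if all linear and integer programs are solved for free. The bound is tight up to the constant in the exponent. The same task has a pseudo-Boolean lower-bound certificate of polynomial size.

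We also determine whether such certificates compose under non-negative cost partitioning. They do so in polynomial time if their invariants are provably monotone in the cost. In general they do not, unless NP ⊆ P/poly.

## Introduction

An optimal planner that returns a plan of cost $B$ has implicitly proved that nothing cheaper exists. Dold et al. (2025) make this proof explicit. Their *lower-bound certificates* consist of an invariant over states and costs together with pseudo-Boolean (PB) derivations, and Traytel (2026) has since formalized the framework. They argue that the format is general, and they conjecture that it can handle cost partitioning (Katz and Domshlak 2010) generically.

Once a planner run is viewed as a proof, we can also ask the converse question: if a task has a short certificate, can the standard techniques solve it quickly, given the best abstractions and the best cost partition? In SAT solving, the corresponding question is answered by lower bounds for resolution (Haken 1985), which hold however a resolution-based solver makes its choices.

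The lower bounds we know in planning treat techniques separately. Helmert and Röger (2008) show that explicit A\* can need exponential time when the heuristic has a constant error. Helmert and Mattmüller (2008) determine the accuracy of several heuristics in benchmark domains. Helmert, Röger, and Sievers (2015) separate linear from non-linear merge-and-shrink representations. Closest to our work, Edelkamp and Kissmann (2008) give exponential bounds for binary decision diagrams (BDDs) that represent the reachable states of permutation puzzles. Such a diagram must reject all illegal states, whereas a heuristic need not. Christen et al. (2022) observe that earlier planners fail to find the parity argument for the sliding-tile puzzle, and they introduce potential functions modulo 2 that do find it.

We prove that this failure is unavoidable for the standard techniques, including their combinations. Our argument exhibits one short vector of action counts per state that satisfies the constraints of *all* small abstractions under *all* real cost functions simultaneously. Its main ingredient is that decomposable circuits cannot recognize the parity of a permutation, even when they may behave arbitrarily on inputs that are not permutations. We derive this from an inequality of Christandl, Schuch, and Winter (2012) in quantum information theory.

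The theorem has limits. It does not address SAT-based planning, pruning methods, state-dependent cost partitioning or the modular potentials just mentioned. It is also asymptotic, and the constant in the exponent is very small.

After the background, we state the lower bound and prove it. We then give a short certificate for the same task. Finally, we turn to the conjecture on cost partitioning.

## Background

### Planning Tasks and Heuristics

A STRIPS task $\Pi=\langle\mathcal V,\mathcal A,I,G\rangle$ has facts $\mathcal V$, actions $\mathcal A$, an initial state $I$ and a goal $G$. Each action has preconditions, add effects, delete effects and a cost in $\mathbb N_0$. We write $s[a]$ for the successor of state $s$ under action $a$.

A *weight function* is any $\alpha:\mathcal A\to\mathbb R$, and $\alpha(\pi)$ is the total weight of an action sequence $\pi$. A heuristic $h$ with values in $\mathbb R\cup\{\pm\infty\}$ is *$\alpha$-consistent* if $h\le0$ on goal states and $h(s)\le\alpha(a)+h(s[a])$ for all transitions. In this case, the vector $x$ of action counts of every plan for $s$ satisfies
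$$\alpha\cdot x\ge h(s).\tag{1}$$

*Operator counting* minimizes $\mathit{cost}\cdot x$ over non-negative $x$ subject to such constraints (Pommerening et al. 2014). It dominates cost partitioning, also with negative costs: if $\sum_i\alpha_i\le\mathit{cost}$, then every feasible $x$ has $\mathit{cost}\cdot x\ge\sum_i h_i(s)$ (Pommerening et al. 2015).

The heuristic $h^+$ is the cost of an optimal plan without delete effects. It dominates $h^{\max}$ and LM-cut (Helmert and Domshlak 2009). The critical-path heuristic $h^m$ is at most the optimal cost of reaching the most expensive set of at most $m$ goal facts (Haslum and Geffner 2000).

### Lower-Bound Certificates

A lower-bound certificate for bound $B$ (Dold et al. 2025) contains a circuit $J(s,c)$ whose gates are PB constraints. Its inputs are a state $s$ and a cost $c$ in binary. The certificate proves three lemmas in cutting planes with reification (CPR):

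- **initial state lemma:** $J(I,0)$ holds.
- **goal lemma:** if $s$ is a goal state and $J(s,c)$ holds, then $c\ge B$.
- **inductivity lemma:** if $J(s,c)$ holds, $a$ is applicable in $s$ and $c+\mathit{cost}(a)<B$, then $J(s[a],c+\mathit{cost}(a))$ holds.

CPR simulates extended resolution and permits proofs by contradiction. It therefore has short derivations for case distinctions and for the basic properties of adders and comparators. By summing the equations of full adders, it can also derive that a linear form equals its binary representation.

### Decomposable Circuits

A *DNNF* (Darwiche 2001) is a circuit of binary $\land$ and $\lor$ gates over literals in which the two inputs of each $\land$ gate mention disjoint sets of variables. Our DNNFs are over the facts $\mathcal V$, and $|C|$ is the number of gates of $C$, including literals.

The following sets have DNNFs of size polynomial in their usual representation:

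- explicit state sets and Cartesian sets;
- the states mapped to one abstract state by a pattern database, or by a merge-and-shrink abstraction with any merge tree;
- sets given by BDDs over the facts, in any variable order.

The same holds over finite-domain variables formed from disjoint groups of facts, provided that a BDD keeps the bits of each variable together.

### The Sliding-Tile Task

Let $N=n^2$ with $n\ge3$. Number the cells of the $n\times n$ grid row by row. There are $N$ tokens: tokens $1,\dots,N-1$ are *tiles*, and token $N$ is the blank. The fact $\mathit{at}(t,p)$ says that token $t$ is in cell $p$. A state is *legal* if its facts form a permutation matrix.

The task $\Pi_n$ has a *move* of cost 1 for each tile $t$ and each ordered pair of adjacent cells $p,q$. The move requires and deletes $\mathit{at}(t,p)$ and $\mathit{at}(N,q)$, and it adds $\mathit{at}(t,q)$ and $\mathit{at}(N,p)$. The goal puts each tile $t$ in cell $t$. The initial state is the legal goal state with two tiles exchanged. One further action, *reset*, has no precondition, produces the legal goal state and costs $B=N^5$.

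For a legal state, let $\kappa\in\{0,1\}$ indicate that the blank's cell and cell $N$ have different checkerboard colors. Let $W$ be $\kappa$ plus the number of inversions of the permutation. We call the state *even* or *odd* according to $W$. Exchanging two tiles changes the parity.

The two parity classes are exactly the connected components under moves (Johnson and Story 1879), and each has diameter $O(n^3)$ (Parberry 1995). We fix an integer $D=O(N^{3/2})$ that is at least this diameter and at least $2nN$. The initial state is odd and the goal state is even, so the optimal plan cost is $B$.

For $\Pi_n$ we only require consistency on legal states. Heuristics may thus exploit all mutexes.

## A Lower Bound for Search

The *size* of a heuristic $h$ is the least total size of DNNFs $C_j$, one for each value $j>-\infty$ of $h$, such that a legal state $s$ satisfies $C_j$ iff $h(s)=j$. The numbers themselves are not counted. Throughout, $\varepsilon>0$ is the absolute constant from Lemma 4 below, and $n$ is sufficiently large.

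**Definition 1.** A pair $\langle\alpha,h\rangle$ is *standard* if one of the following holds:

- **(H1)** $h$ is $\alpha$-consistent and has size less than $2^{\varepsilon N}$.
- **(H2)** $h$ is $\alpha$-consistent and is a real linear combination of conjunctions of at most $N-3$ facts.
- **(H3)** $\alpha\ge0$, and $h$ is $h^+$ or $h^m$ with $m\le N-3$, computed for the costs $\alpha$.

Case (H1) covers abstraction heuristics, each with its own variable order or merge tree. By LP duality, it also covers the constraints that fractional flows through these abstractions impose on action counts. Case (H2) covers potential heuristics and the state equation, without a limit on the number of features. Case (H3) includes the landmarks of the delete relaxation.

A planner can also learn bounds that are not consistent on their own, for example from its closed list.

**Definition 2.** A *claim* $\langle C,\alpha,\ell\rangle$ consists of a DNNF, a weight function and a bound $\ell\in\mathbb R\cup\{\infty\}$. It is *true* if $\alpha(\pi)\ge\ell$ for every plan $\pi$ for every legal state that satisfies $C$.

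For a set $\mathcal K$ of true claims, $H_{\mathcal K}(s)$ is the minimum of $\mathit{cost}\cdot x$ over all $x\in\mathbb N_0^{\mathcal A}$ such that

- (1) holds for **every** standard pair, and
- $\alpha\cdot x\ge\ell$ for every $\langle C,\alpha,\ell\rangle\in\mathcal K$ such that $s$ satisfies $C$.

Already $H_\emptyset$ dominates every nesting of maximization, cost partitioning and operator counting over standard pairs. This remains so if the heuristics and cost partitions are chosen anew in each state.

**Theorem 1.** *There is $L=O(N^{9/2})$ with the following property. If $\mathcal K$ is a set of true claims for $\Pi_n$ whose circuits have total size $M$, then $H_{\mathcal K}(s)\le L$ for all but a fraction $M2^{-\varepsilon N}$ of the odd states. In particular, $H_\emptyset(s)\le L$ for all odd states.*

**Corollary 1.** *The following hold for $\Pi_n$.*

1. *A\* with any heuristic dominated by $H_\emptyset$ expands all $N!/2$ odd states.*
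2. *Symbolic A\* with any such heuristic, and uniform-cost symbolic search in one or both directions, expand sets whose DNNFs have total size at least $2^{\varepsilon N}$.*
3. *If the invariant $c+H_{\mathcal K}(s)\ge B$ holds for all reachable state-cost pairs, then the true claims $\mathcal K$ have total size at least $2^{\varepsilon N}$.*

The third statement applies regardless of how the claims were obtained.

The exponent is optimal up to its constant. A BDD can read the facts cell by cell and remember the set of tokens seen and the current parity. It recognizes the odd states with $2^NN^{O(1)}$ nodes.

We prove the theorem in three steps. First we show that plan weights are close to a linear function of the state. Next we show that a DNNF and a linear inequality together can isolate only few odd states. Then we combine the two facts.

### Linearizing Plan Weights

For each tile $t$ and cell $p$, fix a shortest grid path from $p$ to cell $t$. For a legal state $s$, let $y(s)\in\mathbb N_0^{\mathcal A}$ count the moves that take every tile along its path, ignoring all other tokens. The vector $y(s)$ is a linear function of the facts, and its entries sum to at most $D$.

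We call $\alpha$ *conservative* if no cycle of moves through even states has negative weight. Let $\mu$ be the sum of $\alpha(a)$ over all moves $a$, and let $\Delta=4DN$.

**Lemma 1.** *If $\alpha$ is conservative, then $\mu\ge0$, and every sequence $\pi$ of at most $D$ moves from a legal state $s$ to a state $s'$ satisfies*
$$\alpha(\pi)\le\alpha\cdot y(s)-\alpha\cdot y(s')+\Delta\mu.$$

*Proof.* Every placement of the blank and at most three tiles extends to an even state, because we can exchange two other tiles. So each move $a$ and its inverse $\bar a$ form a cycle through even states, and $\alpha(a)+\alpha(\bar a)\ge0$. The number $\mu$ is the sum of these terms over all inverse pairs, so $\mu\ge0$.

Define $\beta(a)=(\alpha(a)-\alpha(\bar a))/2$. Then

(a) $\beta(\bar a)=-\beta(a)$ and $0\le\alpha(a)-\beta(a)\le\mu/2$.

Fix a $2\times2$ square, and let $b(t)$ be the $\beta$-weight of the four moves that take tile $t$ clockwise around it. Place the blank and any three tiles $t,t',t''$ in the square. Twelve moves take each of them around once and restore the state. These moves belong to distinct inverse pairs. Hence this cycle and its reverse have $\alpha$-weights
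$$\nu\pm\big(b(t)+b(t')+b(t'')\big)\quad\text{for some }\nu\le\mu/2.$$
Both are non-negative, so every such triple sum has absolute value at most $\mu/2$.

Among four tiles that include $t$, the number $3b(t)$ equals the sum of the three triple sums containing $t$ minus twice the remaining triple sum. Thus $|b(t)|\le\mu$.

A simple grid cycle encloses at most $N$ squares. By (a), its $\beta$-weight for tile $t$ is, up to sign, the sum of their values $b(t)$. A closed walk with $w$ steps splits into at most $w$ simple cycles and inverse pairs. Therefore

(b) a closed walk of one tile with $w$ steps has $\beta$-weight at most $wN\mu$.

For each tile, concatenate its moves in $\pi$, its path in $y(s')$ and the reverse of its path in $y(s)$. This gives closed walks with at most $3D$ steps in total. By (b),
$$\beta(\pi)+\beta\cdot y(s')-\beta\cdot y(s)\le3DN\mu.$$
By (a), replacing $\beta$ with $\alpha$ increases the left-hand side by at most $D\mu$. ∎

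Since $y$ vanishes in the goal state, Lemma 1 shows for conservative $\alpha$ that
$$\text{every even state }s\text{ has a plan of weight at most }\alpha\cdot y(s)+\Delta\mu.\tag{2}$$

### Parity and Decomposable Circuits

Lower bounds for DNNFs usually split the variables into two parts (Bova et al. 2016). This does not suffice here. In a legal state, each part determines which rows and columns the other part uses, so the sign of the permutation is a product of one function of each part. We will split the variables into more parts and use the following inequality.

For a function $\psi(u,v)$ with $u,v\in\{1,\dots,8\}^d$, define
$$P\psi=2^{-d}\sum_{S\subseteq\{1,\dots,d\}}(-1)^{|S|}\,\psi\circ\mathrm{swap}_S,$$
where $\mathrm{swap}_S$ exchanges $u_i$ and $v_i$ for all $i\in S$. The map $P$ is the orthogonal projection onto the functions that change sign under each single exchange. The next lemma is due to Christandl, Schuch, and Winter (2012), and we include a proof for completeness. All norms are Euclidean.

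**Lemma 2.** *For all complex functions $f_1(u)$ and $f_2(v)$,*
$$\|P(f_1\otimes f_2)\|^2\le(3/4)^{d/2}\,\|f_1\|^2\|f_2\|^2.$$

*Proof.* Assume that $P(f_1\otimes f_2)\ne0$, and let $\varphi$ be the unit vector in its direction. Let $\sigma$ be the largest singular value of the matrix $(\varphi(u,v))_{u,v}$. Then
$$\|P(f_1\otimes f_2)\|=|\langle\varphi,f_1\otimes f_2\rangle|\le\sigma\|f_1\|\|f_2\|,$$
so it suffices to show $\sigma^4\le(3/4)^d$.

Consider $\Phi=\varphi(u,v)\varphi(u',v')$, and let $F_i$ exchange $u_i$ and $u_i'$. For a set $S$, arrange $\varphi$ as a matrix $\varphi_S$ whose rows are indexed by $(u_i)_{i\in S}$ and whose columns are indexed by all other arguments. Then
$$\Big\langle\Phi,\prod_{i\in S}F_i\,\Phi\Big\rangle=\operatorname{tr}\big((\varphi_S\varphi_S^*)^2\big)\ge0.$$
For $S=\{1,\dots,d\}$, this value is at least $\sigma^4$. Expanding the product below therefore gives

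(a) $\sigma^4\le\big\langle\Phi,\prod_i(F_i+\tfrac14)\,\Phi\big\rangle$.

Fix $i$ and number the arguments $u_i,v_i,u_i',v_i'$ from 1 to 4, so that $F_i$ is the transposition $(13)$. The projection $Q=\frac14(1-(12))(1-(34))$ fixes $\Phi$. Let $X=Q(13)Q$.

Multiplying $Q$ by $(12)$ or $(34)$ on either side changes its sign, so $Q(23)Q=Q(14)Q=X$. It follows that
$$4X^2=Q(1-(23))(1-(14))Q=Q-2X+Q(23)(14)Q.$$
The last term has norm at most 1. Every eigenvalue $\lambda$ of the self-adjoint map $X$ on the range of $Q$ thus satisfies $4\lambda^2+2\lambda\le2$, which means $-1\le\lambda\le\frac12$. So $Q(F_i+\frac14)Q$ has norm at most $\frac34$. These operators act on different tensor factors for different $i$, and (a) yields $\sigma^4\le(3/4)^d$. ∎

We now view the facts as the entries of an $N\times N$ matrix and a legal state as a permutation $s$ with sign $\operatorname{sgn}(s)$.

**Lemma 3.** *There is a constant $\gamma>0$ with the following property. Let $V_1,\dots,V_k$ with $k\le21$ partition the facts. Let $f_c$ be a complex function of the facts in $V_c$ with $|f_c|\le1$ that vanishes if more than $N/10$ of them are true. Then, for a uniformly random legal state $s$,*
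$$\Big|\,\mathbb E\Big[\operatorname{sgn}(s)\prod_cf_c(s)\Big]\Big|\le2^{-\gamma N}.$$

*Proof.* We use Azuma's inequality for permutations (Maurey 1979). Suppose a function of one or two independent random permutations of $N$ items changes by at most 2 under a transposition. Then, for fixed $\eta>0$, it deviates from its mean by $\eta N$ or more with probability $2^{-\Omega(N)}$.

If some $V_c$ contains more than $N^2/9$ entries, then it contains more than $N/10$ true facts except with probability $2^{-\Omega(N)}$, and we are done. So assume $|V_c|\le N^2/9$ for all $c$. We say that the entries of $V_c$ have *color* $c$.

*Step 1: many lines contain three colors.* Let $\delta=1/200$. A color is *heavy* in a row or column if it occurs there at least $\delta N$ times. A row or column is *rich* if it has at least three heavy colors.

Suppose that fewer than $\delta N$ rows and fewer than $\delta N$ columns are rich. Discard all entries in rich rows or columns, and all entries whose color is not heavy in their row or not heavy in their column. A fraction of at least $1-2\delta-2k\delta\ge0.78$ of the matrix remains.

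Let $r_c$ be the fraction of rows that are not rich and have $c$ as a heavy color, and define $q_c$ likewise for columns. Then $\sum_cr_c\le2$ and $\sum_cq_c\le2$. The remaining entries of color $c$ make up a fraction of at most
$$\min\{1/9,\;r_cq_c\}\le\tfrac13\sqrt{r_cq_c}\le(r_c+q_c)/6.$$
These bounds sum to at most $2/3$, a contradiction.

Transposing the matrix preserves signs, so we may assume that at least $\delta N$ rows are rich. At least $\delta N/k^3$ of them share the same three heavy colors, which we call 1, 2 and 3.

*Step 2: many blocks have a fixed pattern.* We generate $s$ as follows. Order the rows and the columns independently at random. Cut both orders into consecutive groups of eight, plus a remainder, and pair corresponding groups into *blocks*. Then choose a random bijection within each block. The resulting permutation is uniform.

An $8\times8$ block is *good* if each of its rows has the colors $1,2,3,3,3,3,3,3$, in this order. This depends only on the two orders.

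One random row and eight independent random columns show this pattern with probability at least $p_0=\delta^9/k^3$. By Jensen's inequality, eight independent rows all show it on the same columns with probability at least $p_0^8$. Requiring distinct rows and columns changes this by $O(1/N)$. So the expected number of good blocks is $\Omega(N)$. By Azuma's inequality, there are $d=\Omega(N)$ good blocks except with probability $2^{-\Omega(N)}$.

*Step 3: cancellation.* Fix such orders, and fix the bijections in all blocks that are not good. In the $i$th good block, let $u_i$ and $v_i$ be the rows matched to its first and second column. Now $f_1$ depends only on $u$, and $f_2$ depends only on $v$.

Exchanging $u_i$ and $v_i$ preserves the distribution, flips $\operatorname{sgn}(s)$ and leaves all $f_c$ with $c\ge3$ unchanged. We may therefore replace $f_1f_2$ in the conditional expectation $E$ by $\psi=P(f_1\otimes f_2)$. The pair $(u,v)$ is uniform over $56^d$ values, and $\|f_1\|^2,\|f_2\|^2\le8^d$. The Cauchy–Schwarz inequality and Lemma 2 give
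$$|E|^2\le56^{-d}\|\psi\|^2\le\Big(\frac{64}{56}\Big)^d\Big(\frac34\Big)^{d/2}=\Big(\frac{48}{49}\Big)^{d/2}=2^{-\Omega(N)}.$$
Averaging over the fixed choices proves the lemma. ∎

**Lemma 4.** *There is a constant $\varepsilon>0$ with the following property. Let $C$ be a DNNF and $T$ a linear inequality over the facts with real coefficients. If all legal states that satisfy both lie in one parity class, then they form at most a fraction $|C|\,2^{-\varepsilon N}$ of this class.*

*Proof.* We first make $C$ smooth: the inputs of each $\lor$ gate mention the same variables, the output mentions all variables, and no constants occur. This gives a circuit with $M'=O(N^2|C|)$ gates.

A *proof tree* starts at the output and keeps one input of each $\lor$ gate and both inputs of each $\land$ gate. It contains exactly one literal of each variable. The assignments described by proof trees are exactly the models of $C$.

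Take a proof tree of a legal state, which has $N$ positive literals. Repeatedly select a lowest gate with at least $N/20$ unmarked positive literals below it, and mark them. Each step marks fewer than $N/10$ literals, since gates have at most two inputs. We obtain a set $\Gamma$ of at most 20 gates with distinct non-empty variable sets. Cutting the tree at these gates yields at most 21 pieces, each with at most $N/10$ positive literals.

For such a set $\Gamma$, let $R_\Gamma$ consist of all assignments that have a proof tree containing $\Gamma$ with at most $N/10$ positive literals in each piece. In any proof tree containing $\Gamma$, one gate of $\Gamma$ lies below another iff its variable set is a subset of the other's. So the variable sets of the pieces and the way they are attached depend only on $\Gamma$. Pieces from different trees can thus be combined freely.

It follows that the indicator of $R_\Gamma$ is a product $\prod_cf_c$ as in Lemma 3. The at most $(M'+1)^{20}$ sets $R_\Gamma$ contain only models of $C$, and they cover its legal models.

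Over $N^2$ Boolean variables, $T$ is equivalent to an inequality $w\cdot s\ge w_0$ with integer coefficients of $O(N^2\log N)$ bits (Muroga 1971). Choose a modulus $Z=2^{O(N^2\log N)}$ larger than the range of $w\cdot s$. Then $T$ says that $w\cdot s$ lies in a certain interval modulo $Z$.

The Fourier coefficients of an interval modulo $Z$ have absolute sum $O(\log Z)$. So the indicator of $T$ is a combination of the functions $e^{2\pi\mathrm i\,j(w\cdot s)/Z}$ whose coefficients have polynomial absolute sum. Each of these functions, and also $(-1)^\kappa$, is a product of factors of modulus 1 that each depend on a single fact. Such factors can be absorbed into the $f_c$, and Lemma 3 gives
$$\big|\,\mathbb E\big[(-1)^W\,\mathbf 1_{R_\Gamma}\mathbf 1_T\big]\big|\le N^{O(1)}2^{-\gamma N}.$$

By assumption, $(-1)^W$ is constant on the legal states in $R_\Gamma$ that satisfy $T$. The left-hand side is therefore their fraction among all legal states. Summing over $\Gamma$, the fraction in the lemma is at most $|C|^{20}N^{O(1)}2^{-\gamma N}$. For $\varepsilon=\gamma/21$ and large $N$, this is at most $(|C|2^{-\varepsilon N})^{20}$. Since the fraction is also at most 1, it is at most $|C|2^{-\varepsilon N}$. ∎

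### A Count Vector for All Heuristics

*Proof of Theorem 1.* Let $x^*(s)$ be $y(s)$ with $2\Delta$ added to the count of every move. This is a non-negative integer vector that does not use *reset*. It satisfies
$$\alpha\cdot x^*(s)=\alpha\cdot y(s)+2\Delta\mu.$$
There are at most $4N^2$ moves, so its cost is at most $L=D+8\Delta N^2=O(N^{9/2})$. We show that it is feasible in Definition 2 for all but the stated fraction of odd states.

*Claims.* For a true claim $\langle C,\alpha,\ell\rangle$, we define its *exceptional* states.

- If $\alpha$ is conservative, they are the legal states $s$ that satisfy $C$ and $\alpha\cdot y(s)+\Delta\mu<\ell$. By (2), none of them is even.
- Otherwise, they are all legal states that satisfy $C$. Every even state then has plans of arbitrarily low weight, so again none of them is even.

In both cases, Lemma 4 shows that at most a fraction $|C|2^{-\varepsilon N}$ of the odd states is exceptional. If $s$ satisfies $C$ and is not exceptional, then $\alpha$ is conservative, $\mu\ge0$ and $\alpha\cdot x^*(s)\ge\ell$. A union bound over $\mathcal K$ gives the fraction $M2^{-\varepsilon N}$.

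It remains to show that $h(s)\le\alpha\cdot x^*(s)$ for *every* odd state $s$ and every standard pair. If $\alpha$ is conservative and $h$ is $\alpha$-consistent, it suffices to find one odd state $s'$ with
$$h(s')\le\alpha\cdot y(s')+\Delta\mu.\tag{3}$$
Indeed, let $\pi$ consist of at most $D$ moves from $s$ to $s'$. Consistency and Lemma 1 then give
$$h(s)\le\alpha(\pi)+h(s')\le\alpha\cdot y(s)+2\Delta\mu.$$

*Case (H1).* The circuits for the values of $h$ define true claims $\langle C_j,\alpha,j\rangle$ of total size less than $2^{\varepsilon N}$. Some odd state $s'$ is therefore exceptional for none of them. If $\alpha$ is conservative, $s'$ satisfies (3). Otherwise $h(s')=-\infty$, and consistency gives $h(s)=-\infty$ for all odd $s$.

*Case (H2).* Since $h$ is finite and $\alpha$-consistent, $\alpha$ is conservative. A conjunction of at most $N-3$ facts leaves two tiles unmentioned. Exchanging them shows that it holds in equally many even and odd states. So $h-\alpha\cdot y$ has the same mean on both classes. By (1) and (2), it is at most $\Delta\mu$ on all even states. Hence some odd state satisfies (3).

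*Case (H3).* Every set of at most $N-3$ goal facts holds in some odd state, which can be reached from $s$ in at most $D$ moves. As $\alpha\ge0$, we get $h^m(s)\le D\mu$. In particular, moves can reach each single goal fact. So there is a relaxed plan that uses only moves, each at most once, and $h^+(s)\le\mu$. Both values are at most $2\Delta\mu\le\alpha\cdot x^*(s)$. ∎

*Proof of Corollary 1.* Every odd state is reached at cost at most $D$, and $D+L<B$. All states on a shortest path to an odd state thus have $f$-values below the optimal cost, and A\* must expand them. This proves the first statement.

Symbolic A\* expands the same states, and the sets it expands at costs below $B$ contain no even state. In uniform-cost search, the depth of each direction stays at most $D+1$ until its parity class is exhausted. One class must therefore be exhausted before the depths can establish the bound $B$. In every case, some of the expanded sets cover one class and avoid the other. The second statement follows from Lemma 4 with a trivial inequality.

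The invariant in the third statement requires $H_{\mathcal K}(s)\ge B-D>L$ for all odd states. By Theorem 1, this implies $M2^{-\varepsilon N}\ge1$. ∎

The proof of Theorem 1 never uses *reset*. The theorem therefore also holds for the ordinary unsolvable puzzle, with consistency still required on all legal states.

## Proof-Logging the Sliding-Tile Task

The classical parity argument fits into a lower-bound certificate. We reason about parity by division, as Gocht and Nordström (2021) do.

**Theorem 2.** *A lower-bound certificate for $\Pi_n$ with bound $B$ can be constructed in time polynomial in $n$.*

*Proof.* For cells $p<q$, reify
$$z_{pq}\Leftrightarrow\bigvee_{t>t'}\big(\mathit{at}(t,p)\land\mathit{at}(t',q)\big).$$
Also reify $\kappa$ and the binary digits of $W=\kappa+\sum_{p<q}z_{pq}$. The invariant says that all row and column sums of the facts are 1 and that the lowest digit of $W$ is 1.

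The initial state lemma follows by evaluating the circuit. For the goal lemma, the goal facts and the row and column sums determine all facts, and evaluation gives $W=0$.

For the inductivity lemma, we consider each action separately. The action *reset* contradicts the requirement that the successor cost is below $B$.

A move exchanges the contents of two cells $p<q$. It preserves the row and column sums, which follows by adding the equations between primed and unprimed facts. A case distinction over the contents of two cells derives each of the following equations:

- $z'_{pq}=1-z_{pq}$ and $\kappa'=1-\kappa$;
- $z'_{pr}=1-z_{rq}$ and $z'_{rq}=1-z_{pr}$ for $p<r<q$;
- $z'_{rp}=z_{rq}$ and $z'_{rq}=z_{rp}$ for $r<p$, and likewise for $r>q$;
- $z'=z$ for all other pairs.

So the summands of $W'$ are those of $W$, with an even number of them negated. Adding the equations expresses $W'-W$ as twice an integer linear form. If the lowest digits of $W$ and $W'$ differ, we obtain $2Y=1$ for an integer linear form $Y$. Division gives $Y\ge1$ and $Y\le0$, a contradiction. ∎

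## Proof-Logging Cost Partitioning

We now ask whether certificates can be combined without knowing which heuristics produced them. Let $\mathit{cost}_1,\dots,\mathit{cost}_k$ be non-negative integer cost functions for an arbitrary task, with $\sum_i\mathit{cost}_i\le\mathit{cost}$. For each $i$, we are given a certificate with invariant $J_i$ and bound $B_i$ under $\mathit{cost}_i$.

**Definition 3.** A certificate with invariant $J$ and bound $B$ is *cost-monotone* if it comes with a CPR proof that $J(s,c)$ and $c\le c'<B$ imply $J(s,c')$.

The invariants of Dold et al. (2025) for A\*, pattern databases and $h^{\max}$ use the cost only in positive occurrences of tests $c\ge j$. Such a proof can be given for them gate by gate.

**Theorem 3.** *From cost-monotone certificates for the bounds $B_i$, a cost-monotone certificate for the bound $\sum_iB_i$ under $\mathit{cost}$ can be constructed in polynomial time.*

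*Proof.* Discard all components with $B_i=0$. Let $g_i(s)$ be the least $c<B_i$ with $J_i(s,c)$, or $B_i$ if there is none. A circuit computes $g_i$ by binary search with $O(\log(B_i+1))$ copies of $J_i$.

After each round, CPR derives that the upper end of the search interval is $B_i$ or satisfies $J_i$, and that the lower end is $-1$ or violates $J_i$. With the monotonicity proof, this yields

(a) $g_i(s)<B_i$ implies $J_i(s,g_i(s))$, and

(b) $J_i(s,c)$ and $c<B_i$ imply $g_i(s)\le c$.

The new invariant is $c\ge\sum_ig_i(s)$, which is cost-monotone. The given initial state lemmas and (b) give $g_i(I)=0$. The given goal lemmas and (a) give $g_i(s)=B_i$ in goal states.

For inductivity, we derive for each action $a$ that
$$g_i(s[a])\le g_i(s)+\mathit{cost}_i(a).$$
This is immediate if the right-hand side is at least $B_i$. Otherwise, we copy the $i$th inductivity proof, using the bits of $g_i(s)$ and $g_i(s)+\mathit{cost}_i(a)$ as its cost variables, and apply (a) and (b). Summing over $i$ completes the proof. ∎

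Monotonicity cannot be dropped. The bits of a component cost can record information about the past that the total cost does not reveal.

**Theorem 4.** *There are tasks of size polynomial in $m$ with $\mathit{cost}=\mathit{cost}_1+\mathit{cost}_2$ that have polynomial-size certificates for the bound $2^m$ under each $\mathit{cost}_i$. Unless NP ⊆ P/poly, they have no polynomial-size certificates for the bound $2^{m+1}$ under $\mathit{cost}$.*

*Proof.* Consider $m$ Boolean unknowns. The task has phase facts $\mathit{ph}_0,\dots,\mathit{ph}_m$ and $\mathit{test}$, value facts $v_i^0$ and $v_i^1$, a fact $w_C$ for each 3-clause $C$ over the unknowns, and the goal fact $\mathit{done}$. Initially only $\mathit{ph}_0$ holds. There are four kinds of actions.

- *Guess* $(i,b)$ replaces $\mathit{ph}_{i-1}$ by $\mathit{ph}_i$ and adds $v_i^b$. It has $\mathit{cost}_1=b\,2^{i-1}$ and $\mathit{cost}_2=(1-b)2^{i-1}$.
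- *Write* requires $\mathit{ph}_m$ and a value fact that satisfies $C$, and it adds $w_C$.
- *Forget* replaces $\mathit{ph}_m$ by $\mathit{test}$, deletes all $v_i^1$ and adds all $v_i^0$.
- *Count* requires $\mathit{test}$, some $w_C$ and the value facts that falsify $C$. It increments the binary number encoded by the value facts, with one action per clause and carry length. On overflow it adds $\mathit{done}$.

All actions other than *guess* have cost 0.

Under $\mathit{cost}_1$, let $\xi$ be the assignment given by the bits of $c$. The invariant states the following.

- We have $c<2^m$, exactly one phase fact holds, and $\mathit{done}$ is false.
- The assignment $\xi$ satisfies every clause $C$ for which $w_C$ holds.
- In phase $\mathit{ph}_i$, we have $c<2^i$, and the true value facts are exactly those for $\xi_1,\dots,\xi_i$. If $i<m$, no $w_C$ holds.
- In phase $\mathit{test}$, the value facts encode a number that is at most $\xi$, read in binary.

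*Guess*, *write* and *forget* directly preserve these conditions. If *count* applies, the counter falsifies a clause that $\xi$ satisfies. It is thus smaller than $\xi$, so it does not overflow and is at most $\xi$ afterwards. These arguments only involve increments and comparisons of $m$-bit numbers and have polynomial-size CPR proofs. For $\mathit{cost}_2$, the same invariant works with $\xi$ given by the complemented bits of $c$.

Now take any certificate for the bound $2^{m+1}$ under $\mathit{cost}$, with invariant $J$. For a set $F$ of 3-clauses, let
$$s_F=\{\mathit{test},v_1^0,\dots,v_m^0\}\cup\{w_C\mid C\in F\}.$$
If $F$ is satisfiable, then $s_F$ is reachable at cost $2^m-1$, so $J(s_F,2^m-1)$ holds. If $F$ is unsatisfiable, then *count* actions lead from $s_F$ to the goal at cost 0, so $J(s_F,2^m-1)$ does not hold.

Hence $J$ decides 3-SAT on $m$ unknowns. PB gates have Boolean circuits of polynomial size, so polynomial-size certificates would imply NP ⊆ P/poly. ∎

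## Conclusion

We showed that explicit and symbolic search with standard heuristics needs decomposable data structures of size $2^{\Theta(N)}$ on a sliding-tile task. No operator cost partition and no integer operator-counting program over these heuristics avoids this, although a polynomial-size PB certificate exists. We also showed that certificates compose under non-negative cost partitioning if they are cost-monotone, and that the condition cannot be omitted unless NP ⊆ P/poly.

Our lower bound relies on a large gap between the diameter of the puzzle and the bound to be proved. We leave open whether a similar unconditional result holds for ordinary solvable instances of the puzzle, and whether it extends to state-dependent cost partitioning over large abstractions.
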